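# The Maximum Decrease Strategy for Second-order Cone Programming Can Fail with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muramatsu's maximum decrease strategy is a simplex-type algorithm for problems with one second-order cone $u_0\ge\|u\|$, $u\in\mathbb R^r$. Its convergence theorem assumes that the limit is not at the apex of the cone. We study runs through nondegenerate dictionaries that converge to a nondegenerate apex solution. The limit is optimal if $r\le3$. For $r\ge4$, with nonnegative costs and no linear cost on $u$, it is within a factor $\sqrt{r-2}$ of the optimum, and this factor is best possible.

A loss of $r^{1/2-o(1)}$ occurs with probability tending to one in a rotation-symmetric random model. In this model the number of equations is fixed and at least two, the linear costs are small, and the initial basis has two cone columns. For short initial displacements at a nondegenerate optimal basis of the linear part, we also find a sharp sparsity threshold for failure under a random rotation of the cone.

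**Key words:** Second-order Cone Programming, Pivot, Global Convergence, Probabilistic Analysis

## 1. Introduction

The simplex method for linear programming (LP) is valued for its warm starts and for its good behavior on typical instances. To obtain a counterpart for second-order cone programming (SOCP), Muramatsu [5] defined dictionaries and pivots for a class of problems with one cone. His maximum decrease strategy (MDS) always performs the pivot that lowers the objective most.

Theorem 9 of [5] shows, for a problem with a feasible dual, that a limiting dictionary of MDS is optimal if its basic linear variables are positive and its cone variable is nonzero. The last condition concerns the unknown limit. One might hope to remove it by assuming that the problem is nondegenerate, or at least to remove it for most problems.

In this paper we show that neither is possible, and we determine what can be guaranteed instead. All our failing runs are infinite, and all their dictionaries satisfy the nondegeneracy assumption of [5]. There are three results.

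* **The exact guarantee (Theorems 4 and 5).** Suppose that such a run converges to a nondegenerate solution at the apex of an $(r+1)$-dimensional cone. The limit is optimal if $r\le3$. If $r\ge4$, and $c\ge0$, $d=0$ in (1) below, its value is at most $\sqrt{r-2}$ times the optimum. No smaller factor is valid.
* **Failure with high probability (Theorem 6).** Fix the number $m\ge2$ of equations, draw all columns and the right-hand side uniformly from the sphere, and give the linear variables a sufficiently small common cost. Start from a feasible basis with two cone columns and zero displacement. As the numbers of columns grow, MDS converges to the apex with probability tending to one. For suitable parameters it loses a factor $r^{1/2-o(1)}$.
* **A sharp threshold (Theorem 8).** Take any problem whose linear part has a nondegenerate optimal basis, with reduced cone costs of norm $\kappa>1$. Rotate the cone at random, and start at that basis with a short displacement having $p$ nonzero entries of equal size, where $2\le p=o(r)$. Failure and escape are separated by $2\kappa^2p\log(r/p)=r$.

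It is well known that a coordinatewise minimum of a nonsmooth convex function need not be a minimum (see Tseng [8]). Section 6 of [5] provides a special step for a basic solution lying exactly at the apex, but a run that only converges to the apex never triggers it.

Convergence to a non-optimal kink through points of differentiability goes back at least to Wolfe's example for steepest descent [9]; see also Asl and Overton [1]. Muramatsu and Vanderbei [6] gave a nondegenerate semidefinite program on which affine-scaling methods fail. These are constructed examples for other algorithms. Our random model is the rotation-symmetric model of Borgwardt [3], with one ellipsoidal constraint added to the dual. Convergent methods for this problem class, which solve a sequence of quadratic programs, were given by Atamtürk and Gómez [2].

Section 2 recalls the algorithm, and Section 3 solves its subproblems near the apex. Sections 4, 5 and 6 prove the three results in the order above.

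The problem is

$$
\langle P\rangle\quad\begin{cases}\text{minimize}& c^Tx+d^Tu+u_0\\ \text{subject to}& Ax+Ru=b,\quad x\ge0,\quad u_0\ge\|u\|,\end{cases}\tag{1}
$$

where $A\in\mathbb R^{m\times n}$ and $R\in\mathbb R^{m\times r}$. Fixing $(u_0,u)=0$ gives its linear part

$$
\langle LP\rangle\quad \text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0 .
$$

**Notation.** The columns of $A$ and $R$ are $a_i$ and $R_j$. Index sets used as subscripts select columns or components. We always take $u_0=\|u\|$, and write $\rho=\|u\|$ for this Euclidean norm and $\theta$ for the objective value. "With high probability" means with probability tending to one.

## 2. The Dictionary and the Pivot

A *basis* is a pair $(B,B')$ such that $(A_B\ R_{B'})$ is invertible. The complementary index sets are $N$ and $N'$. A *dictionary* consists of a basis and a *displacement* $u_{N'}$. Its *basic solution* has $x_N=0$, with $x_B$ and $u_{B'}$ determined by the equations. A feasible dictionary with zero displacement, as supplied by a basic solution of a Phase-I LP, will be called a *Phase-I dictionary*.

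The *edge* of a nonbasic variable is the set of feasible points at which all other nonbasic variables keep their values. The subproblems $\langle S_i\rangle$ and $\langle Z_j\rangle$ of [5] minimize $\theta$ over the edges of $x_i$ and $u_j$. The resulting decrease is the *gain* of the variable.

MDS stops if all gains are zero or a subproblem is unbounded. Otherwise it chooses a variable of largest gain and moves to a minimizer on its edge. The basis changes as follows.

* If a basic $x_k$ becomes zero, the pivot is *blocked*, and the chosen variable replaces $x_k$.
* If the pivot is unblocked and $x_i$ was chosen, then $x_i$ replaces a basic $u_k$ that varies along the edge.
* If the pivot is unblocked and $u_j$ was chosen, only the displacement changes.

All our results hold however ties and leaving variables are decided.

We call a dictionary *regular* if $x_B>0$ and $u\ne0$. This is the nondegeneracy assumption of [5]. A *regular run* is an infinite sequence of regular dictionaries generated by MDS.

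For a basis $(B,\emptyset)$, put

$$
\xi=A_B^{-1}b,\qquad y=A_B^{-T}c_B,\qquad s=c-A^Ty,\qquad z=d-R^Ty .
$$

Then every feasible point satisfies

$$
\theta=c_B^T\xi+s_N^Tx_N+f(u),\qquad f(u)=z^Tu+\|u\| ,\tag{2}
$$

and a basic solution has $x_B=\xi-A_B^{-1}Ru$.

Suppose $\xi>0$. Then every sufficiently short displacement is feasible. By (2), the *apex solution* $x_B=\xi$, $x_N=0$, $u=0$ is optimal for $\langle P\rangle$ if and only if $s_N\ge0$ and $\|z\|\le1$ (compare [5, Section 6]). If $\xi>0$ and $s_N\ge0$, we call $B$ a nondegenerate optimal basis of $\langle LP\rangle$.

## 3. The Subproblems near the Apex

Fix a basis $(B,\emptyset)$. For $u\ne0$ and an index $j$ with $|z_j|<1$, define

$$
\phi_j=\arcsin(u_j/\rho),\qquad \psi_j=\arcsin(-z_j),\qquad \alpha_j=|\phi_j-\psi_j|\in[0,\pi).
$$

The *free step* at $j$ minimizes $f$ over $u_j\in\mathbb R$, ignoring $x_B\ge0$. Its decrease is an upper bound on the gain of $u_j$. If it ends with $x_B>0$, it is the pivot on $u_j$. A superscript $+$ marks values after a step.

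**Lemma 1.** *The free step at $j$ has a unique result, with*

$$
\rho^+=\rho\,\frac{\cos\phi_j}{\cos\psi_j},\qquad u_j^+=-z_j\rho^+,\qquad f(u)-f(u^+)=\rho(1-\cos\alpha_j).
$$

Proof: The other coordinates have norm $h=\rho\cos\phi_j$. By the Cauchy–Schwarz inequality,

$$
\sqrt{t^2+h^2}-t\sin\psi_j\ge h\cos\psi_j ,
$$

with equality exactly when $(t,h)$ is a nonnegative multiple of $(\sin\psi_j,\cos\psi_j)$. At $t=u_j$ the left side is $\rho(1-\sin\phi_j\sin\psi_j)$. The three formulas follow. □

Thus the best free step is the one with the largest angle $\alpha_j$. Also, if two indices satisfy $u_jz_j\ne0$, they still do after any free step, so $u$ never becomes zero.

We will use the following consequence of the convexity of $\arcsin$ on $[0,1]$:

$$
\arcsin t+\arcsin t'\le\arcsin(t+t')\qquad(t,t'\ge0,\ t+t'\le1).\tag{3}
$$

The next lemma gives a condition under which MDS keeps shrinking a few coordinates and never tries the others. It plays the role of Tropp's exact recovery condition for greedy approximation [7], although here confinement to a support is harmful.

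**Lemma 2.** *Let $B$ be a nondegenerate optimal basis of $\langle LP\rangle$, and let $J\subseteq\{1,\dots,r\}$ satisfy*

$$
\|z_J\|+\sqrt{|J|}\,\max_{l\notin J}|z_l|<1 .\tag{4}
$$

*Start MDS at $(B,\emptyset)$ with a sufficiently short displacement that is supported in $J$ and has $u_jz_j\ne0$ for at least two indices. Then MDS makes a regular run converging to the apex solution.*

Proof: Put $t=(1-\|z_J\|)/\sqrt{|J|}$, and let $u\neq0$ be supported in $J$. Some $j\in J$ has $|u_j|/\rho\ge|z_j|+t$, since otherwise $1<\|z_J\|+t\sqrt{|J|}=1$. By (3) and (4),

$$
\alpha_j\ge\arcsin t>|\psi_l|=\alpha_l\qquad(l\notin J).
$$

So every best free step is in $J$, and it decreases $f$ by at least $\rho t^2/2$.

On vectors supported in $J$ we have $(1-\|z_J\|)\rho\le f(u)\le2\rho$. After $k$ best free steps, therefore, $\rho$ is at most $2(1-t^2/4)^k/(1-\|z_J\|)$ times its initial value. If that value is small, all these steps keep $x_B>0$. Every $x_i$ has zero gain because $s_N\ge0$. Hence these steps are the pivots of MDS, and $u$ tends to zero without reaching it. □

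Conversely, a sufficiently large support keeps $u$ away from zero.

**Lemma 3.** *Let $\|z_F\|\ge1$ and $\mu>0$. Every free step preserves the property that $|u_j|\ge\mu|z_j|$ for all $j\in F$.*

Proof: Only a step at some $k\in F$ matters. By Lemma 1,

$$
(\rho^+)^2(1-z_k^2)=\sum_{j\ne k}u_j^2\ge\mu^2(\|z_F\|^2-z_k^2)\ge\mu^2(1-z_k^2).
$$

Hence $|u_k^+|=|z_k|\rho^+\ge\mu|z_k|$. □

## 4. The Quality of the Limit

We first extend the convergence theorem of [5] to the apex, and then show that the extension cannot be improved.

**Theorem 4.** *Suppose that a regular run converges to $(x,u)=(x^*,0)$, where $x^*$ has $m$ positive components. Then $x^*$ is optimal for $\langle LP\rangle$, and its basis satisfies*

$$
\|z\|^2<\max\{1,r-2\}.
$$

*In particular, the limit is optimal for $\langle P\rangle$ if $r\le3$. If $r\ge4$, $c\ge0$ and $d=0$, its value is at most $\sqrt{r-2}$ times the optimal value.*

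Proof: Eventually the basis is always $(B,\emptyset)$, where $B$ is the support of $x^*$. The largest gain tends to zero. An index with $s_i<0$ would have gain bounded away from zero, so $s_N\ge0$.

Every late pivot is unblocked, so it minimizes $f$ over a whole coordinate line. Also $f$ decreases strictly to zero, so it stays positive. If $|z_j|\ge1$, then $f$ has a minimum on the $j$-th coordinate line only when $|z_j|=1$ and the other coordinates vanish, and that minimum is zero. Hence every late pivot is a free step at an index with $|z_j|<1$.

Let $J$ be the set of indices chosen infinitely often. For $j\notin J$, the coordinate $u_j$ is eventually constant, hence zero. For $j\in J$ we have $z_j\ne0$, since otherwise one step would set $u_j=0$ and its gain would stay zero. By Lemma 1, eventually $u_jz_j<0$ for all $j\in J$. Since $u\to0$, Lemma 3 gives

$$
\|z_J\|<1 .\tag{5}
$$

This proves the bound if $J$ contains every index.

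Suppose it does not. Change the signs of coordinates so that $\phi_j,\psi_j>0$ on $J$. Infinitely many steps decrease $\rho$. So there are $l\ne k$ in $J$ such that, infinitely often, a step at $l$ is followed by a step at $k$ that decreases $\rho$.

Between two such steps, Lemma 1 gives $\phi_l=\psi_l$ and $\phi_k>\psi_k$. Also $\phi_k+\phi_l\le\pi/2$, because $u_k^2+u_l^2\le\rho^2$. Thus

$$
0<\alpha_k\le\tau:=\pi/2-\psi_k-\psi_l ,
$$

and the largest gain is at most $\rho(1-\cos\tau)$.

For $j\notin J$, the move to $u_j=\pm\rho\tan\tau$ is feasible once $\rho$ is small. With the better sign it decreases $f$ by $\rho(1+|z_j|\tan\tau-1/\cos\tau)$. Comparing the two decreases gives $|z_j|\le\sin\tau$. Since $\tau+\psi_k+\psi_l=\pi/2$, for any one such $j$ we obtain

$$
z_j^2+z_k^2+z_l^2\le\sin^2\tau+\sin^2\psi_k+\sin^2\psi_l=1-2\sin\tau\sin\psi_k\sin\psi_l<1 .
$$

Each of the other $r-3$ components of $z$ has absolute value less than one. Hence $\|z\|^2<r-2$.

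Finally, let $K=\sqrt{\max\{1,r-2\}}$. By (2), every feasible point satisfies

$$
c^Tx^*\le c^Tx+d^Tu+K\|u\| .
$$

The right side equals $\theta$ if $K=1$. It is at most $K\theta$ if $c\ge0$ and $d=0$. □

**Theorem 5.** *For every $r\ge4$ and $K<\sqrt{r-2}$, there is a problem with $m=n=3$, $c>0$ and $d=0$ on which MDS, started from a Phase-I dictionary, makes a run as in Theorem 4 whose limit value exceeds $K$ times the optimal value.*

Proof: Take $\psi,\chi>0$ with $2\psi+\chi<\pi/2$, and consider

$$
\begin{cases}\text{minimize}&(x_1+x_2)\sin\psi+x_3\sin\chi+u_0\\
\text{subject to}&x_1+u_1=\cos\psi,\quad x_2+u_2=\sin\psi,\\
&x_3+u_3+\dots+u_r=1,\quad x\ge0,\quad u_0\ge\|u\| .\end{cases}
$$

Start from $B=\{3\}$, $B'=\{1,2\}$ with zero displacement, so that $u=(\cos\psi,\sin\psi,0,\dots,0)$. Use (2) for the basis $(\{1,2,3\},\emptyset)$. It has $\psi_1=\psi_2=\psi$ and $\psi_j=\chi$ for $j\ge3$.

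In all the dictionaries below, each edge changes just one coordinate of $u$, so Lemma 1 applies. Initially

$$
\alpha_1=\pi/2-2\psi,\qquad\alpha_2=0,\qquad\alpha_j=\chi<\alpha_1\quad(j\ge3).
$$

The free step at 1 decreases $u_1$, and so makes $x_1$ positive. MDS takes this step, $x_1$ replaces $u_1$, and

$$
(u_1,u_2)=\tan\psi\,(\sin\psi,\cos\psi).
$$

The pair has been swapped and multiplied by $\tan\psi<1$. The same calculation therefore repeats. At the second pivot $x_2$ replaces $u_2$, and afterwards the basis is fixed. The run is regular and converges to $x^*=(\cos\psi,\sin\psi,1)$, $u=0$.

Put $e=\sin\psi(\cos\psi+\sin\psi)$. The limit value is $e+\sin\chi$. The feasible point with $u_1=u_2=0$ and $u_3=\dots=u_r=1/(r-2)$ has value $e+1/\sqrt{r-2}$. Now let $\psi\to0$ with $\chi=\pi/2-3\psi$. □

This loss is caused by the greedy choice. Suppose instead that the variables are scanned cyclically, with a pivot whenever the gain is positive, and that an infinite sequence of regular dictionaries has a limit as in Theorem 4. The proof of (5) still applies. Moreover $s_N\ge0$ and $z_j=0$ for $j\notin J$, since otherwise the scan would keep selecting the offending variable. Such a limit is therefore optimal for every $r$.

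## 5. A Random Problem

Let $a_1,\dots,a_n,R_1,\dots,R_r,b$ be independent and uniform on the unit sphere of $\mathbb R^m$. For $\eta>0$, consider

$$
\langle P_\eta\rangle\quad\text{minimize }\ \eta\sum_ix_i+u_0\quad\text{subject to } Ax+Ru=b,\ x\ge0,\ u_0\ge\|u\| .
$$

The dual maximizes $b^Ty$ subject to $a_i^Ty\le\eta$ and $\|R^Ty\|\le1$. For $n,r\ge m$, almost surely $\langle LP\rangle$ is nondegenerate, and both $\langle P_\eta\rangle$ and its dual are strictly feasible.

Let $\mathcal D_0$ be the dictionary with $B=B_0:=\{1,\dots,m-2\}$, $B'=\{1,2\}$ and zero displacement. By sign symmetry it is feasible with probability $2^{-(m-2)}$. For $m=2$ it is the basis consisting of cone columns only.

**Theorem 6.** *Fix $m\ge2$, let $n,r\to\infty$, and let $0<\eta\le n^{-12(m+1)}$. Conditional on the feasibility of $\mathcal D_0$, the following holds with high probability. MDS started from $\mathcal D_0$ makes a regular run converging to $(x^*,0)$, where $x^*$ is optimal for $\langle LP\rangle$. The limit value is at least $\frac12\eta\sqrt{r/m}$ times the optimal value of $\langle P_\eta\rangle$.*

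In particular, the limit is not optimal if $r>4m/\eta^2$. With $n=\lceil\log r\rceil$ and $\eta=n^{-12(m+1)}$, the loss matches the bound of Theorem 4 up to a power of $\log r$.

The proof shows that, within four pivots, linear variables fill the basis and leave two tiny nonzero cone coordinates. MDS then shrinks these two forever.

### 5.1. Properties of the data

Put $\delta=n^{-m-1}$ and $\epsilon=(\log n)/n$. Let $H(S)$ be the span of the columns of $A_S$. Let $G_0=(A_{B_0}\ R_1\ R_2)$, and let $u^0\in\mathbb R^2$ be the initial value of $(u_1,u_2)$.

For $i\notin B_0$, let $\nu_i$ be a unit normal of $H(B_0\cup\{i\})$. Call $i$ *close* if $|\nu_i^Tb|\le3\epsilon$. Put

$$
\gamma^i=(\nu_i^TR_1,\ \nu_i^TR_2),\qquad w^i=(\nu_i^Tb)\,\gamma^i/\|\gamma^i\|^2 .
$$

Thus $w^i$ is the shortest $w\in\mathbb R^2$ with $b-w_1R_1-w_2R_2\in H(B_0\cup\{i\})$.

**Lemma 7.** *Conditional on the feasibility of $\mathcal D_0$, the following hold with high probability.*

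(a) *Every $m\times m$ minor of $(A\ R_1\ R_2\ b)$ has absolute value at least $\delta$. Every basis $(B,\emptyset)$ has $z_1z_2\ne0$, and $\mathcal D_0$ is regular.*

(b) *For every unit vector $\nu$, some column satisfies $\nu^Ta_k\ge1/2$.*

(c) *In $\mathcal D_0$, the edge of some $x_i$ contains a point with $\rho\le\epsilon$. Also $\|u^0\|>2\epsilon(1+\|G_0^{-1}\|)$.*

(d) *If $i$ is close, $i'$ is arbitrary, and $T\subseteq B_0\cup\{i,i'\}$ has at most $m-2$ elements, then $\operatorname{dist}(b,H(T))>8\epsilon$.*

(e) *For all $i\notin B_0$, $j\in\{1,2\}$ and $|S|=m-1$, we have $\operatorname{dist}(b-w^i_jR_j,H(S))\ge\delta^4$.*

Proof: The conditioning event has fixed positive probability, so unconditional estimates suffice where convenient.

(a) The absolute determinant of $m$ independent uniform unit vectors is the product of their successive distances from the spans of their predecessors. These distances are independent. The last is at most $t$ with probability $O(t)$. The others have integrable reciprocals, because the spans have codimension at least two. So a given minor is less than $\delta$ in absolute value with probability $O(\delta)$, and there are $O(n^m)$ minors. The other two assertions hold almost surely.

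(b) Cover the sphere by finitely many caps of diameter at most $1/2$. With high probability each contains a column of $A$.

For (c) and (d), fix $(G_0,b)$ with $\mathcal D_0$ regular. Constants may depend on this pair. Its distribution does not depend on $n$, so bounded convergence then gives the assertions.

(c) Write $G_0^{-1}a_i=(v,v')\in\mathbb R^{m-2}\times\mathbb R^2$. Suppose that $v\le0$ and that $v'$ makes an angle at most $\epsilon/\|u^0\|$ with $u^0$. Then the edge of $x_i$ is a whole ray, on which $u^0-x_iv'$ comes within $\epsilon$ of zero. This event has probability at least a constant times $\epsilon$, independently for $i\notin B_0$, and $n\epsilon\to\infty$. The second assertion holds for large $n$.

(d) Let $V$ be a subspace of codimension $k\ge2$ at distance $h>0$ from $b$. The projection of a uniform unit vector $a$ onto $V^\perp$ has a uniform direction, so

$$
\Pr\{\operatorname{dist}(b,V+\mathbb Ra)\le t\}=O\big((t/h)^{k-1}\big).\tag{6}
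$$

We may assume $|T|=m-2$. The case $T=B_0$ holds for large $n$. By (6), the sets with one element outside $B_0$ contribute a failure probability $O(n\epsilon^2)=o(1)$.

The remaining sets have the form $T_0\cup\{i,i'\}$, with $T_0\subset B_0$ and $|T_0|=m-4$. Apply (6) three times.

* Except with probability $O(n\cdot n^{-6/5})$, we have $\operatorname{dist}(b,H(T_0\cup\{i\}))\ge n^{-2/5}$ for all $i$ and $T_0$.
* A given $i$ is close with probability $O(\epsilon)$.
* Given any $a_i$ satisfying the distance bound in the first item, a given $i'$ violates (d) with probability $O(\epsilon^2n^{4/5})$.

The union bound over pairs is $O(n^{2+4/5}\epsilon^3)=o(1)$.

(e) If $S=B_0\cup\{i\}$, the distance is $|\nu_i^Tb|(\gamma^i_{3-j})^2/\|\gamma^i\|^2$. This is at least $\delta^3/2$ by (a).

Otherwise, let $\nu$ be a unit normal of $H(S)$. The distance is $|(\nu-t\nu_i)^Tb|$ for a number $t$ that does not depend on $b$. For $k\in(B_0\cup\{i\})\setminus S$, we have

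$$
\|\nu-t\nu_i\|\ge|\nu^Ta_k|\ge\delta
$$

whenever the minors of $A$ satisfy (a). That event is independent of $b$. Hence each choice of $(i,j,S)$ contributes a failure probability $O(\delta^3)$, and there are $O(n^m)$ choices. □

### 5.2. The first pivots

We begin the proof of Theorem 6. Assume (a)–(e), let $n$ be large, and put $\omega=\delta^{10}$. All subproblems attain their minima, because the level sets of $\theta$ are compact.

By (a) and Cramer's rule, every basis $(B,\emptyset)$ has the following properties:

$$
\text{each row of }A_B^{-1}\text{ has norm at most }1/\delta,\qquad |\xi_k|\ge\delta,\qquad |z_j|\le m\eta/\delta\le\omega .\tag{7}
$$

We use three observations.

**(O1)** Suppose that some edge contains a point with $\rho\le t$, $\|Ru\|\le1$ and at most $m$ positive components of $x$. Its linear cost is at most $2m\eta/\delta\le\omega$. Hence the point selected by MDS has $\rho^+\le\theta^+\le t+\omega$.

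**(O2)** A feasible point with $\|Ru\|<\delta$ has at least $m$ positive components of $x$. Indeed, by (a), $b$ has distance at least $\delta$ from the span of any $m-1$ columns of $A$.

**(O3)** Let $i$ be close, and consider a regular dictionary with basis $(S,\{j\})$, where $S\subseteq B_0\cup\{i,i'\}$ and $j\in\{1,2\}$. Suppose that $u$ is supported in $\{1,2\}$ and $\rho\le2\epsilon$. Then the edge of some $x_k$ contains a point with $u_j=0$.

To prove (O3), orient the unit normal $\nu$ of $H(S)$ so that $u_j\nu^TR_j\ge0$, and take $a_k$ from (b). As $x_k$ increases from zero to $u_j\nu^TR_j/\nu^Ta_k\le4\epsilon$, the equations move $u_j$ monotonically to zero. Throughout this move,

$$
\|A_Sx_S-b\|\le\|Ru\|+x_k\le8\epsilon .
$$

By (d), no component of $x_S$ reaches zero, so the move is feasible.

**First pivot.** By (c) and (O1), $\theta^+\le2\epsilon$. Thus $\rho\le2\epsilon$ at every later basic solution.

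On the edge of any $u_j$ with $j\ge3$, we have $\|u^0\|\le(1+\|G_0^{-1}\|)\rho$, so $\rho>2\epsilon$ by (c). Hence some $x_i$ is chosen. Afterwards $\|Ax-b\|\le3\epsilon$, so $i$ is close. By (d), all components of $x_S$ are positive, where $S=B_0\cup\{i\}$. The pivot is therefore unblocked. By symmetry, assume that $u_1$ leaves the basis.

The edge just used projects onto part of the line $\gamma^i_1u_1+\gamma^i_2u_2=\nu_i^Tb$, whose shortest point is $w=w^i$. The segment from the new $u$ to $w$ stays in the ball of radius $2\epsilon$. By (d), no component of $x_S$ vanishes on it, so $w$ lies on the edge. Now (O1) gives $\rho\le\|w\|+\omega$ for the new solution, whence $\|u-w\|^2=\rho^2-\|w\|^2\le\omega$. Since $|w_1|,|w_2|\ge\delta^2/2$ by (a),

$$
\|u-w\|\le\delta^5,\qquad |u_1|,|u_2|\ge\delta^2/4 .\tag{8}
$$

**Second pivot.** By (O3), (O1) and (8),

$$
\rho^+\le\theta^+\le|u_1|+\omega<\rho .
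$$

The edge of $u_1$ is the edge just optimized, so another variable is chosen and $u_1$ keeps its value. The other coordinates of $u^+$, of which at most two are nonzero, therefore have norm at most $\sqrt\omega=\delta^5$. Consequently

$$
\|Ax^+-(b-w_1R_1)\|\le3\delta^5\le\delta^4/2 .
$$

By (e), $Ax^+$ has distance at least $\delta^4/2$ from the span of any $m-1$ columns of $A$. So $x^+$ has $m$ positive components, each at least $\delta^4/2$.

It follows that some $x_{i'}$ replaces $u_2$ in an unblocked pivot. In the new dictionary, the edge just optimized is the edge of $u_2$. Lemma 1 gives $u_2=-z_2\rho$ there, and hence $0<|u_2|\le\omega$.

**Third pivot.** By (7), moving $u_1$ toward zero by $\delta^5/2$ is feasible. So (O1) gives

$$
\rho^+\le|u_1|-\delta^5/2+2\omega<|u_1| .
$$

Since $B'=\emptyset$, the chosen variable must be $u_1$. If the pivot is unblocked, Lemma 1 gives $u_1^+\ne0$ and $\rho^+=|u_2|/\sqrt{1-z_1^2}\le2\omega$.

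**Fourth pivot, if the third was blocked.** By (d), exactly one basic $x_k$ has vanished. The dictionary is regular, with $B'=\{1\}$ and $0<|u_2|\le\omega$.

By (O3) and (O1), $\rho^+\le2\omega$. Since $u^+$ has at most three nonzero coordinates, (O2) shows that $x^+$ has $m$ positive components. Thus a linear variable replaces $u_1$ in an unblocked pivot. The value of $u_2$ is unchanged, and $u_1=-z_1\rho\ne0$ in the new dictionary.

In either case, MDS has passed through regular dictionaries to one with

$$
B'=\emptyset,\qquad \operatorname{supp}u=\{1,2\},\qquad\rho\le2\omega .\tag{9}
$$

### 5.3. The remaining pivots

Consider a feasible dictionary satisfying (9). By (7), $|x_k-\xi_k|\le3\omega/\delta<\delta/2$ for $k\in B$. Hence every $\xi_k\ge\delta$, and all displacements satisfying (9) give $x_B>0$. We show that the next pivot preserves (9).

All $|\psi_j|$ are at most $0.01$, and one of $|\phi_1|,|\phi_2|$ is at least $\pi/4$. So an index with the largest angle belongs to $\{1,2\}$ and has $|\phi_j|\ge\pi/4-0.02$. By Lemma 1, its free step has positive gain, keeps the support, and multiplies $\rho$ by at most $3/4$. This step is therefore feasible. Thus MDS does not stop, and whenever it chooses a cone variable it takes such a step.

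If MDS chooses $x_k$, then $s_k<0$, the pivot is blocked, and $u$ does not change. So (9) holds again, and the new basis has $\xi^+>0$. The number $c_B^T\xi$ changes by $s_k\xi_k^+<0$. It depends only on the basis, so there are only finitely many pivots of this kind.

The run is therefore regular, its basis is eventually constant, and $u\to0$. The limit $x^*$ has $m$ positive components, and is optimal for $\langle LP\rangle$ by Theorem 4.

Since $1=\|Ax^*\|\le\sum_ix_i^*$, the limit value is at least $\eta$. On the other hand, $RR^T/r\to I/m$ in probability. So with high probability the feasible point $x=0$, $u=R^T(RR^T)^{-1}b$ has value at most $2\sqrt{m/r}$. This completes the proof of Theorem 6. □

## 6. The Threshold

We now ask how many nonzero cone coordinates are needed to avoid the apex. For each $r$, take any problem (1) having a nondegenerate optimal basis $B$ of $\langle LP\rangle$ with $\kappa=\|z\|>1$. Its apex solution is not optimal. The numbers $m$, $n$ and $\kappa$ may depend on $r$.

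Replace $(R,d)$ by $(RO,O^Td)$, where $O$ is a uniformly random orthogonal matrix. This only changes the coordinates of the cone, and it makes $z$ uniform on the sphere of radius $\kappa$. Let $2\le p=o(r)$, and put

$$
\lambda=2\kappa^2\,\frac pr\,\log\frac rp .
$$

The expression $2p\log(r/p)$ is familiar from sparse recovery [4].

**Theorem 8.** *Start MDS at the basis $(B,\emptyset)$ with a displacement whose support is $\{1,\dots,p\}$, and let $r\to\infty$.*

(1) *If $\limsup\lambda<1$, then with high probability every sufficiently short such displacement gives a regular run converging to the non-optimal apex solution.*

(2) *If $\liminf\lambda>1$, then with high probability the following holds for every sufficiently short such displacement whose nonzero entries have equal absolute values. After finitely many pivots, MDS reaches a value below the optimum of $\langle LP\rangle$ or detects unboundedness.*

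*The bound on the length may depend on the rotated problem.*

Proof: Put $L=\log(r/p)$, so that $L\to\infty$. Write $z=\sigma g$, where $g$ is standard Gaussian and $\sigma=\kappa/\|g\|$. Almost surely no $|z_j|$ equals 0 or 1. With $o_P$ and $O_P$ denoting orders in probability,

$$
2\sigma^2pL=\lambda(1+o_P(1)).\tag{10}
$$

We use the standard estimates $\Pr\{|g_j|>t\}=\Theta(e^{-t^2/2}/t)$ and $\mathbb E[g_j^2;|g_j|>t]=O(te^{-t^2/2})$ for $t\ge1$.

(1) Let $E=\{j:g_j^2>2L\}$ and $J=\{1,\dots,p\}\cup E$. Then $\mathbb E|E|=O(p/\sqrt L)$ and $\mathbb E\|g_J\|^2=O(p\sqrt L)$. Markov's inequality and (10) give

$$
\|z_J\|=O_P(L^{-1/4}),\qquad \sqrt{|J|}\max_{l\notin J}|z_l|\le\sqrt\lambda+o_P(1).
$$

So (4) holds with high probability, and Lemma 2 applies.

(2) Fix $\beta\in(0,1)$ with $\beta\liminf\lambda>1$, and put

$$
t=\sigma\sqrt{2\beta L},\qquad F=\{j:g_j^2>2\beta L\},\qquad I=\{j\le p:|g_j|\le L^{1/4}\}.
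$$

Markov's inequality gives $|I|=p(1-o_P(1))$. The variable $|F|$ is binomial with mean $\Theta(pe^{(1-\beta)L}/\sqrt L)$, so $|F|\ge p$ with high probability. Also $pt^2=\beta\lambda(1+o_P(1))$ by (10). Hence, with high probability,

$$
\|z_F\|>1,\qquad |I|^{-1/2}+\max_{j\in I}|z_j|<t<\min_{l\in F}|z_l| .\tag{11}
$$

Fix such a $z$.

If some $|z_j|>1$, the gain of $u_j$ stays bounded away from zero as the initial displacement tends to zero, while the initial value of $f$ tends to zero. The conclusion then holds at the first iteration. So assume that all $|z_j|<1$.

Consider any sequence $u^0,u^1,\dots$ of best free steps, stopped when $f$ first becomes negative. It never reaches $u=0$, because $p\ge2$. Since

$$
|z_j+u_j/\rho|\le\alpha_j\qquad\text{and}\qquad\|z+u/\rho\|\ge\kappa-1,
$$

some angle is at least $(\kappa-1)/\sqrt r$. By Lemma 1, each step therefore decreases $f$ by at least $C_1\rho$ and multiplies $\rho$ by at most $C_2$, where $C_1,C_2>0$ depend only on $z$.

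If $f(u^{k+1})\ge0$, then $C_1\|u^k\|\le f(u^0)\le(1+\kappa)\|u^0\|$. This bounds every term except the last two of a stopped sequence, and the factor $C_2$ bounds those. So all terms have norm at most a constant times $\|u^0\|$. For short $u^0$ they keep $x_B>0$, and MDS follows such a sequence.

Suppose that the sequence never stops. Then $\sum_k\|u^k\|\le f(u^0)/C_1$, so $u^k\to0$. In particular some $j\in I$ is eventually chosen.

Just before the first such choice, all coordinates in $I$ still have equal absolute values, so $|u_j|/\rho\le|I|^{-1/2}$. By (3) and (11), $\alpha_j<\arcsin t$. An index $l\in F$ with $u_l=0$ would have the larger angle $\arcsin|z_l|$. Hence $u_l\ne0$ for every $l\in F$ at this time. Since $\|z_F\|>1$, Lemma 3 contradicts $u^k\to0$.

Thus $f$ becomes negative after finitely many pivots, and (2) gives the conclusion. □

## 7. Concluding Remarks

The assumption in [5, Theorem 9] that the limit avoids the apex cannot be replaced by nondegeneracy, and in the model of Section 5 it is violated with high probability. For regular runs with a nondegenerate apex limit, Theorems 4 and 5 give the exact guarantee that remains.

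When $\langle LP\rangle$ has a nondegenerate optimal basis, this failure can be avoided. One can solve $\langle LP\rangle$ first and then apply the procedure of [5, Section 6], which either ends the computation or moves below every apex solution. Our results show that invoking this procedure only when a basic solution happens to have $u=0$ is not enough.

Two questions remain. Theorem 6 treats initial bases with exactly two cone columns, and we do not know whether it holds for three or more. We also do not know how far its condition on $\eta$ can be relaxed, and have made no attempt to optimize the exponent.

## References

[1] A. Asl and M. L. Overton: "Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions", *Optimization Methods and Software*, Vol. 35 (2020); arXiv:1711.08517.

[2] A. Atamtürk and A. Gómez: "Simplex QP-based methods for minimizing a conic quadratic objective over polyhedra", *Mathematical Programming Computation*, Vol. 11 (2019); arXiv:1706.05795.

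[3] K. H. Borgwardt: *The Simplex Method: A Probabilistic Analysis*, Springer, Berlin (1987).

[4] D. L. Donoho and J. Tanner: "Counting faces of randomly projected polytopes when the projection radically lowers dimension", *Journal of the American Mathematical Society*, Vol. 22, pp. 1–53 (2009).

[5] M. Muramatsu: "A pivoting procedure for a class of second-order cone programming", Technical Report CS-03-02, The University of Electro-Communications (2003, revised 2004).

[6] M. Muramatsu and R. J. Vanderbei: "Primal-dual affine-scaling algorithms fail for semidefinite programming", *Mathematics of Operations Research*, Vol. 24, pp. 149–175 (1999).

[7] J. A. Tropp: "Greed is good: algorithmic results for sparse approximation", *IEEE Transactions on Information Theory*, Vol. 50, pp. 2231–2242 (2004).

[8] P. Tseng: "Convergence of a block coordinate descent method for nondifferentiable minimization", *Journal of Optimization Theory and Applications*, Vol. 109, pp. 475–494 (2001).

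[9] P. Wolfe: "A method of conjugate subgradients for minimizing nondifferentiable functions", *Mathematical Programming Study*, Vol. 3, pp. 145–173 (1975).
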